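# One Neuron Is Already an RNN: Refractoriness, Inhibition, and the Sample Complexity of Long Spike Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) are candidates for low-power sequence modeling, so it matters how many examples they need as sequences grow. A recent analysis gave a quadratic upper bound for non-leaky excitatory networks. It also argued that refractoriness leaves this scaling unchanged and that inhibition can improve it. We show that refractoriness and inhibitory synapses together create an obstruction, already in a single neuron. For a refractory integrate-and-fire neuron with $D$ synapses, $N$ input spikes and $K$ output spikes, the VC dimension is $\Theta(DK\log(N/K))$. The lower bound holds for every leak and every positive refractory period. The upper bound holds for every rational ratio of time constants other than one, and extends to recurrent networks. The obstruction persists with bounded random weights and $S$ independent random tokens, where $\Theta(DS)$ examples are necessary and sufficient. In contrast, feedforward networks with slightly variable thresholds need only $O(\log S)$ examples if each neuron lacks a refractory period, lacks inhibition, or cannot be driven below its reset potential.

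## Introduction

Biology offers the designer of a spiking network many mechanisms, including leak, refractoriness and inhibition. Learning theory gives one way to choose among them, by asking how each affects the number of examples needed on sequences of length $S$. This dependence is logarithmic for norm-bounded attention [2]. It can be linear for recurrent neural networks (RNNs) with piecewise polynomial activations [3].

Fishell and Honnuraiah [1] raised this question for SNNs. They obtained an $O(DS^2)$ bound for non-leaky integrate-and-fire (nLIF) networks with positive weights. Their bound is unchanged by a refractory period and becomes $O(DS)$ when inhibition is modeled as a hard cap on spike counts. They left leaky (LIF) neurons open. Since these are all upper bounds, they do not decide whether long sequences are actually hard to learn.

Other work does not settle this either. Zador and Pearlmutter [4] found a VC dimension logarithmic in the input bandwidth for a threshold crossing of an LIF neuron. Maass and Schmitt [5] studied programmable delays. The covering bounds of [6] and the causal-piece theory of [7, 8, 9] are developed for neurons that fire once. Zhang and Zhou [10] give duration-dependent upper bounds after approximating the spike by a linear function of the potential. In dynamics, it is known that standard integrate-and-fire neurons preserve the order of spike times [11, 12] and that modified ones can be chaotic [13, 14]. We show that this distinction produces an exponential gap in sample complexity.

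We use the current-based model of [1], with time measured in units of the synaptic time constant $\tau_s$. An input is a finite list of spikes $a$, each with a channel $j_a$ and a time $t_a\ge0$. Coincident spikes are allowed. A neuron obeys

$$I(t)=\sum_{t_a\le t}w_{j_a}e^{-(t-t_a)},\qquad V'=-\lambda V+I,\qquad V(0)=0.$$

Here $\lambda=\tau_s/\tau_m\ge0$ is the leak, and $\lambda=0$ gives the nLIF. When $V$ reaches the threshold $\theta$, the neuron fires. Its potential is held at $0$ for the refractory period $\rho\ge0$, after which it is **released**. Firing does not affect $I$. In a network, output spikes serve as input spikes to other neurons without delay. Unless stated otherwise, $\theta=1$, and only the weights are learned.

## Results

## 1 Hidden Recurrence in the Refractory Integrate-&-Fire Model

A refractory neuron ignores the current that flows before its release. If that current is inhibitory, firing later lets the neuron escape more of it, so its next spike comes earlier. Refractoriness can therefore reverse the order of spike times. To make this precise we use strong synapses over short windows, where postsynaptic potentials are nearly linear. This regime goes back to Maass [15].

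Fix $\rho>0$ and $0<h<\rho/3$. Divide the input into **rounds** whose origins are $\Delta=\rho+2h$ apart. In a round with origin $t_0$, use the local time $\tau=(t-t_0)/h$, the scaled weights $\omega_a=hw_{j_a}$, and the scaled residual current $R=hI(t_0^-)$.

A round contains **driving spikes** at local times $\tau_a\in[0,3/2]$ and one **closing spike** at a local time in $[4,5]$. We assign reference weights $\omega_a^\circ$, which sum to $1$ over the driving spikes and equal $-1$ for the closing spike. For a release at local time $u\in[0,1]$, put

$$m_a=\max(u,\tau_a),\qquad H^\circ(\tau)=\sum_{a\text{ driving}}\omega_a^\circ(\tau-m_a)_+ .$$

The round is **admissible** if, for every such $u$, we have $H^\circ\le0.6$ on $[u,3/2]$ and $H^\circ(3/2)\ge-1$.

**Lemma 1.1 (Release Map).** *Consider an admissible round with $\theta\in[1,1.01]$. Suppose that $h+|R|+\sum_a|\omega_a-\omega_a^\circ|\le\eta$, where $\eta$ is small enough. The first spike after the release occurs at a local time $F+2$, so the next release occurs at local time $F$ of the next round, where*

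$$F=\theta-2+\sum_{a\text{ driving}}\omega_a^\circ\max(u,\tau_a)+O(\eta).\tag{1}$$

*The function $F$ is continuous. It is $C^1$ in $(\omega,R)$, and in all variables wherever $u$ differs from every $\tau_a$. For driving spikes $a$,*

$$\begin{aligned}\partial_uF&=\sum_{\tau_b<u}\omega_b^\circ+O(\eta),&\partial_{\tau_a}F&=\omega_a^\circ\mathbf 1[\tau_a>u]+O(\eta),\\ \partial_{\omega_a}F&=m_a-F-2+O(\eta),&\partial_RF&=O(1).\end{aligned}\tag{2}$$

*All constants depend only on $\lambda$ and $\sum_a|\omega_a^\circ|$.*

*Proof.* For $u\le\tau\le4$, the potential before firing is

$$H(\tau)=\sum_{a\text{ driving}}\omega_a\int_{m_a}^{\max(\tau,m_a)}e^{-h\lambda(\tau-y)-h(y-\tau_a)}\,dy+R\int_u^\tau e^{-h\lambda(\tau-y)-hy}\,dy .$$

Every exponential is $1+O(h)$, with first derivatives $O(h)$. Hence $H=H^\circ+O(\eta)$, and $\partial_\tau H=1+O(\eta)$ on $[3/2,4]$. On that interval $H^\circ(\tau)=\tau-\sum\omega_a^\circ m_a$, which reaches $\theta$ in $[1.9,3.51]$ by admissibility. Admissibility also rules out an earlier spike. This proves (1).

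At the crossing, differentiating the displayed formula gives

$$\partial_uH=-\sum_{\tau_b<u}\omega_b^\circ+O(\eta),\quad \partial_{\tau_a}H=-\omega_a^\circ\mathbf 1[\tau_a>u]+O(\eta),\quad \partial_{\omega_a}H=\tau-m_a+O(\eta),$$

and $\partial_RH=O(1)$. The implicit function theorem gives (2). □

The residual current evolves by

$$R_{\rm next}=e^{-\Delta}\Big(R+\sum_a\omega_ae^{h\tau_a}\Big),\tag{3}$$

where the sum includes the closing spike. The reference weights sum to zero, and $e^{-\Delta}\le e^{-\rho}<1$. If $R$ starts at $O(h)$, it therefore stays $O(h+\sum_a|\omega_a-\omega_a^\circ|)$ through any number of rounds, with a constant that also depends on $\rho$.

Equation (1) is the update rule of an RNN. Its state is the release time $u$, and each input spike supplies one ReLU unit $\max(u,\tau_a)$. With weights of both signs, the update can fold its state space. Our folds use the triangle wave

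$$Z(y)=\operatorname{dist}(y,2\mathbb Z),$$

which satisfies $Z(MZ(y))=Z(My)$ for integers $M$. We will also use the following identity. If $q(\tau)=\sum_i\omega_i^\circ(\tau-\tau_i)_+$, then

$$\sum_i\omega_i^\circ(\tau-m_i)_+=q(\tau)-q(u)\qquad(\tau\ge u).\tag{4}$$

## 2 Sample Complexity of Refractory Neurons and Networks

### 2.1 Worst-Case Sequences

At fixed accuracy and confidence, distribution-free sample complexity is proportional to VC dimension. Let an instance consist of at most $N$ input spikes on $D$ channels and an observation time $T$. A neuron labels it $1$ if it has fired at least $K$ times by time $T$. Write $\mathrm{VC}(D,N,K)$ for the VC dimension of this class over $w\in\mathbb R^D$.

**Theorem 2.1 (Spike-Budget Law).**

1. *For every $\lambda\ge0$, $\rho>0$, $D\ge3$, $K\ge2$ and $N\ge48K$,*
$$\mathrm{VC}(D,N,K)\ge(D-2)(K-1)\Big(\Big\lfloor\log_4\frac N{3K}\Big\rfloor-1\Big).$$
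2. *Let $\lambda\ne1$ be rational and $\rho\ge0$. Take any network, possibly recurrent, of $J$ such neurons with $W$ weights. List the neurons that emit its first $K$ spikes, stopping at time $T$ and breaking ties by neuron index. For any fixed binary function of this list, the VC dimension is*
$$O_\lambda\big(WK\log(J(2+N/K))\big).$$

*When both parts apply, $\mathrm{VC}(D,N,K)=\Theta_\lambda(DK\log(N/K))$.*

The lower bound carries out bit extraction, as used for RNNs in [3], inside one neuron. The upper bound adapts the sign-pattern method of [16].

*Proof of 1.* Let $\mu=\lfloor\log_4(N/3K)\rfloor\ge2$. Two control channels have scaled weights $+1$ and $-1$, which are also their reference weights. Each of the other $D-2$ channels stores a number $y_j\in(0,1)$ through the unscaled weight

$$w_j=-\frac{y_j}{2\kappa},\qquad \kappa=\int_0^1e^{-\lambda(1-t)-t}\,dt .$$

We build one instance for each storage channel $j$ and each $\ell\in\{K,\dots,\mu(K-1)\}$. Write $\ell=\mu_2+\dots+\mu_K$ with integers $1\le\mu_k\le\mu$.

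**Loading.** Channel $j$ spikes at time $0$. The neuron stays silent until time $1$, when $V(1)=-y_j/2$. Then $K$ rounds begin. Each has a $+1$ spike at local time $5/4$ and a closing spike at local time $4$. The first round has no others. As $h\to0$, the potential in that round, ignoring the threshold, converges uniformly on $[0,4]$ to $-y_j/2+(\tau-5/4)_+$. So the first release time converges to $1/4+y_j/2$.

**Folding.** In round $k\ge2$, put $M=2^{\mu_k}$ and

$$q(\tau)=\tfrac12Z\big(2M(\tau-\tfrac14)\big)\ \text{ on }[\tfrac14,\tfrac34],\qquad q=0\ \text{ elsewhere}.$$

The slope of $q$ has integer jumps of total size $2M^2$. Thus $q(\tau)=\sum_i\omega_i^\circ(\tau-\tau_i)_+$ for $2M^2$ control spikes, which we add to the round. By (4),

$$H^\circ(\tau)=q(\tau)-q(u)+(\tau-5/4)_+ .$$

The round is admissible, and Lemma 1.1 gives $F\to1/4+q(u)$ as $h\to0$. In the coordinate $u=1/4+y/2$, the limit is the map $y\mapsto Z(My)$. Each instance uses at most $1+2K+2(K-1)4^\mu\le3K4^\mu\le N$ spikes.

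**Reading.** The neuron fires once per round. The local time of its $K$-th spike converges to $9/4+Z(2^\ell y_j)/2$. Let $T$ be local time $5/2$ of round $K$. For small $h$, the label is $1$ if $Z(2^\ell y_j)<1/2$ and $0$ if $Z(2^\ell y_j)>1/2$.

The tent map $y\mapsto Z(2y)$ sends each of $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$. Hence every pattern of these strict inequalities over $\ell$ is realized by some $y_j$. The $y_j$ can be chosen separately. There are finitely many labelings, so one $h$ serves for all of them. All $(D-2)(K-1)(\mu-1)$ instances are shattered. □

*Proof of 2.* Fix an instance. A **history** specifies:

- a number $k\le K$ and the neurons firing at times $0<t_1\le\dots\le t_k\le T$, with strictly increasing indices within ties;
- the order, including ties, of the $t_i$, the release times $t_i+\rho$, the input times, $0$ and $T$;
- root indices $\iota_1,\dots,\iota_k\le d$, where $d=d(\lambda)$ is defined below.

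A history does not specify the values of the $t_i$. The fixed times cut the line into at most $2N+5$ points and intervals. The spike times and the release times are each placed monotonically among these. The number of histories is thus at most

$$(K+1)\binom{2N+4+K}{K}^2(16Jd)^K=\exp O_\lambda(E),\qquad E:=K\log(J(2+N/K)).$$

Given a history, consider an interval between consecutive events. A neuron that is not refractory there, and was last released at time $r$ (initially $r=0$), has potential

$$V(t)=\frac1{\lambda-1}\sum_a w_a\Big(e^{t_a-t}-e^{t_a+(\lambda-1)\max(r,t_a)-\lambda t}\Big).$$

The sum runs over the spikes it has received, and the history resolves every maximum. Let $b$ be the denominator of $\lambda$, and set $z=e^{t/b}$ and $z_i=e^{t_i/b}$. Then $e^{(1+\lambda)t+r}(V(t)-1)$ is a polynomial in $(w,z_1,\dots,z_k,z)$. Its total degree is at most a constant $d(\lambda)$.

Let $P_i$ be this polynomial for the neuron firing at $t_i$, on the interval ending at $t_i$. Discard histories in which that neuron is refractory there. Among the spike variables, $P_i$ involves only $z_1,\dots,z_{i-1}$. Define $z_i$ successively as the $\iota_i$-th smallest real root of $P_i$.

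Call the history **valid** for $w$ if three conditions hold. The roots exist and are positive. The resulting times have the prescribed order. Finally, apart from the listed spikes, all potentials stay below threshold up to time $T$ if $k<K$, or up to time $t_K$ if $k=K$. In the latter case we allow spikes at $t_K$ that come later in the tie-breaking order.

By induction over events, a valid history describes the true run. The true run also has a valid history. Indeed, the potential is below threshold just before each spike, so no $P_i$ vanishes identically in $z$.

Beyond the existence of the roots, validity consists of $O(J(N+K))$ conditions. Each is a comparison of times, or a sign condition on one univariate polynomial of degree at most $d$ over an interval. By Fact A.1, each is decided by the signs of $O_\lambda(1)$ polynomials of degree $O_\lambda(1)$ in $(w,z_1,\dots,z_k)$. Lemma B.1 eliminates the $z_i$, multiplying both the number and the degree of these polynomials by at most $C_\lambda^K$.

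Taking all histories together, the label is decided by the signs of $\exp O_\lambda(E)$ polynomials in $w$ of degree $\exp O_\lambda(K)$. If $m\ge W$ instances are shattered, Fact A.2 gives $2^m\le\big((m/W)\exp O_\lambda(E)\big)^W$. Hence $m=O_\lambda(WE)$. □

A sequence of $S$ tokens with $D$ spikes each has $N=DS$. If it lasts for time $\Theta(S)$, refractoriness forces $K=O(S)$, and the construction above fits with $K=\Omega(S)$. For fixed $\rho>0$ and rational $\lambda\neq1$, the worst-case sample complexity of one neuron on long inputs of this size and duration is therefore

$$\Theta(DS\log D).$$

### 2.2 Random Sequences

The shattered set above uses specially chosen inputs, and its weights grow with $K$. We now remove both features. As in [1], each token is encoded by one spike time per channel.

**Assumption 2.1 (Random Tokens).** *Let $\lambda\ge0$, $\rho>0$ and $D\ge5000$. Put $M=4000$, $\Lambda=M/4$, $\gamma=1/(50M^2)$ and $n=D-M-2$. For a small constant $c_0$, put $h=c_0/D$ and $\beta=c_0/D^2$.*

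1. *An example has $S$ independent tokens $\xi$, each uniform on $[0,1]^D$. Token $s$ occupies the round with origin $(s-1)\Delta$, according to the table below.*
2. *Each example has an independent threshold $\theta$, uniform on $[1,1.01]$. The learner sees the tokens and $\theta$.*
3. *The local window $[2,3]$ of the last round is divided into $Q$ equal bins. The label is the bin containing the $S$-th output spike, or a null symbol if there is none.*
4. *The teacher's scaled weights lie in the cube $\mathcal W=\{\omega:\|\omega-\omega^\circ\|_\infty\le\beta\}$.*

| Channels | Local spike time | Reference weight $\omega^\circ$ |
|---|---|---|
| rhythm channels $i=0,\dots,M$ | $i/M+\gamma\xi_i$ | $\Lambda$ for $i\in\{0,M\}$, otherwise $(-1)^i2\Lambda$ |
| $n$ data channels $j$ | $5/4+\xi_j/4$ | $1/n$ |
| one closing channel $c$ | $4+\xi_c$ | $-1$ |

**Theorem 2.2 (Linear Sample Complexity for a Random Teacher).** *For every $\varepsilon\in(0,1/2)$ there are $Q=Q(\varepsilon)$ and positive constants $c_0,C$, depending only on $\varepsilon,\lambda,\rho$, such that the following hold under Assumption 2.1 for all $S\ge C\log D$.*

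1. *Draw the teacher uniformly from $\mathcal W$. Any learner given at most $DS/(12\log_2Q)$ examples reaches test accuracy $\varepsilon$ with probability at most $2^{-DS/12}$.*
2. *Some learner given $CDS$ examples reaches test accuracy $1-\varepsilon$ with probability at least $1-\varepsilon$, for every teacher in $\mathcal W$.*

The weight cube, the token distribution and the output resolution are all independent of $S$.

We first check that Lemma 1.1 applies. Without jitter, the rhythm channels give $q(\tau)=Z(M\tau)/4$ on $[0,1]$ and $q=0$ afterwards. Jitter changes $q$ by at most $2\Lambda M\gamma=0.01$. By (4), $-0.27\le H^\circ\le0.52$ on $[u,3/2]$, so every round is admissible. The main term of (1) lies in $[0.23,0.78]$. By (3) we can take $\eta=O(c_0/D)$, and $\sum_a|\omega_a^\circ|$ is an absolute constant. For small $c_0$, the neuron therefore fires once per token. Its successive release times satisfy $u_0=0$ and $u_s\in[0.2,0.8]$ for $s\ge1$. The label is the bin of $u_S+2$ and is never null.

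The main step is to show that teachers at exponentially small distance disagree on most inputs. Expansion alone does not suffice, because a fold can bring separated trajectories back together. We control this through a negative moment of their distance, a device familiar from stochastic flows [17].

**Lemma 2.3 (Separation).** *Let $c_0$ be small enough. Suppose $\omega,\omega'\in\mathcal W$ agree outside the data channels, have equal sums, and satisfy $\sigma:=\|\omega-\omega'\|_2\ge4^{-S}$. Let $u_s,v_s$ be their release times on the same example. Then, for an absolute constant $C_1$,*

$$\Pr(|u_S-v_S|\le r)\le C_1\sqrt r\qquad\text{for all }r\ge\sigma .$$

*Proof.* Put $\delta=\sigma/\Lambda$ and $g_s=\max(|u_s-v_s|,\delta)$. Condition on $\theta$ and the first $s$ tokens. Let $\mathcal A$ be the event that no rhythm spike of the next token lies between $u_s$ and $v_s$.

**Same branch.** Define

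$$Y=\sum_{j\text{ data}}(\omega_j-\omega_j')\tau_j=\frac14\sum_{j\text{ data}}(\omega_j-\omega_j')(\xi_j-\tfrac12).$$

It has mean zero and variance $\sigma^2/192$. By Fact A.3, its density is at most $6/\sigma$.

Change the release time, the weights and the residual current one after another, and integrate (2). On $\mathcal A$, the derivative in $u$ between distinct $u_s$ and $v_s$ is $\pm\Lambda+O(\eta)$. In the weight derivatives, the common term $-F-2$ cancels because the sums are equal. Equal sums and (3) also give $|R-R'|=O(h)\|\omega-\omega'\|_1$. Thus, on $\mathcal A$,

$$u_{s+1}-v_{s+1}=\pm\Lambda(u_s-v_s)+Y+O(\eta)\big(|u_s-v_s|+\sqrt n\,\sigma\big).$$

For small $c_0$, the last term has absolute value at most $g_s$. The sign and the event $\mathcal A$ depend only on the rhythm spikes, so they are independent of $Y$.

Let $\mathcal B$ be the event that $\mathcal A$ occurs and $g_{s+1}<16g_s$. On $\mathcal B$ we have $|\pm\Lambda(u_s-v_s)+Y|\le17g_s$. If $g_s=\delta$, the density bound gives $\Pr(\mathcal B)\le204/\Lambda<1/4$. If $g_s>\delta$, then $\mathcal B$ forces $|Y|\ge\Lambda g_s/2$, and Chebyshev's inequality gives $\Pr(\mathcal B)\le(\delta/g_s)^2/48$. In both cases $\Pr(\mathcal B)\le\frac14(\delta/g_s)^{1/2}$. Therefore

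$$\mathbb E\big[g_{s+1}^{-1/2}\mathbf 1_{\mathcal A}\big]\le(16g_s)^{-1/2}+\delta^{-1/2}\Pr(\mathcal B)\le\tfrac12g_s^{-1/2}.$$

**Different branches.** Fix a rhythm channel $i$ and all other spike times of the token. While $\tau_i$ lies strictly between $u_s$ and $v_s$, equation (2) gives

$$\partial_{\tau_i}(u_{s+1}-v_{s+1})=\pm\omega_i^\circ+O(\eta).$$

This has constant sign and absolute value at least $1$. The density of $\tau_i$ is $1/\gamma$. Summing over $i$ gives

$$\Pr(\mathcal A^c,\ |u_{s+1}-v_{s+1}|\le r)\le C_0r,\qquad C_0=2(M+1)/\gamma .$$

It follows that $\mathbb E[g_{s+1}^{-1/2}\mathbf 1_{\mathcal A^c}]\le\int_0^\infty\min(1,C_0/y^2)\,dy=2\sqrt{C_0}$.

**Iteration.** Adding the two estimates and starting from $g_0=\delta$ yields

$$\mathbb E\,g_S^{-1/2}\le2^{-S}\delta^{-1/2}+4\sqrt{C_0}\le\sqrt\Lambda+4\sqrt{C_0}=:C_1 .$$

For $r\ge\sigma$, the event $|u_S-v_S|\le r$ implies $g_S\le r$. Markov's inequality completes the proof. □

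*Proof of Theorem 2.2.* Choose $Q$ with $C_1/\sqrt Q\le\varepsilon^2/4$, and take $c_0\le1/Q$. The Euclidean diameter of $\mathcal W$ is then at most $1/Q$.

**Lower bound.** A *slice* of $\mathcal W$ is obtained by fixing the non-data weights and the sum of the data weights. By Lemma 2.3, two teachers in one slice at distance at least $4^{-S}$ give the same label with probability at most $\varepsilon^2/4$.

Fix any predictor $f$, and let $G_f$ be the set of teachers on which its accuracy is at least $\varepsilon$. Suppose one slice of $G_f$ contained $k=\lceil2/\varepsilon\rceil$ points at pairwise distance at least $4^{-S}$. Apply inclusion–exclusion to the events that $f$ agrees with each of them. Since $2\le k\varepsilon\le2.5$, this gives the contradiction

$$1\ge k\varepsilon-(k\varepsilon)^2/8\ge3/2 .$$

So each slice of $G_f$ is covered by at most $2/\varepsilon$ balls of radius $4^{-S}$.

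Replace the last data coordinate by the sum of the data coordinates. This change of variables has Jacobian $1$, and the sum ranges over an interval of length $2\beta n$. Fubini's theorem gives

$$\frac{\operatorname{vol}G_f}{\operatorname{vol}\mathcal W}\le\frac{2n}\varepsilon\Big(\frac{4^{-S}}\beta\Big)^{n-1}\le2^{-DS/6}.$$

The last step uses $n-1\ge0.19D$ and $S\ge C\log D$, with $C$ large enough that, in particular, $2^{-S}\le\beta$.

Now fix the $m$ training inputs and the learner's randomness, which are independent of the teacher. The learner can output at most $Q^m$ predictors. Its success probability is thus at most $Q^m2^{-DS/6}\le2^{-DS/12}$.

**Upper bound.** By (2) and (3), any two teachers in $\mathcal W$ satisfy $|u_S-v_S|\le C_2^S\|\omega-\omega'\|_1$, where $C_2=C_2(\lambda,\rho)$. The derivative of $u_S$ in the last token's spike time $\tau_M$ is at least $1$, so $u_S$ has density at most $1/\gamma$. The labels can differ only if $u_S+2$ is within $|u_S-v_S|$ of a bin boundary. This has probability at most $2QC_2^S\|\omega-\omega'\|_1/\gamma$.

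Since $D\beta\le1$, a grid with $\exp O(S)$ points per coordinate gives an $\varepsilon/2$-cover in disagreement probability. It has $\exp O(DS)$ elements, and Fact A.4 applies. □

## 3 Consequences for Biological Circuits

The lower bounds use repeated firing, refractoriness, and inhibition that drives the potential below reset. We now remove these ingredients in turn.

### 3.1 Effect of a Hard Spike Cap

**Corollary 3.1 (Hard Cap).** *In the setting of Theorem 2.1(2), switch each neuron off after $k$ spikes. On inputs with at most $DS$ spikes, the VC dimension is $O_\lambda(WJk\log(2J+DS/k))$. For one neuron with $\rho>0$, $D\ge3$ and $2\le k\le DS/48$, the spike-count readout attains $\Theta_\lambda(Dk\log(DS/k))$.*

*Proof.* A history determines when each neuron is switched off, so the proof of Theorem 2.1(2) applies with $K=Jk$. The construction for Theorem 2.1(1) with $K=k$ uses only $k$ output spikes. □

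A constant cap therefore gives logarithmic scaling in $S$, improving on the linear bound in Lemma 3.4 of [1].

### 3.2 Necessity of Refractoriness and Hyperpolarization

Call a neuron **floored** if its potential is reflected at $0$, so that inhibition cannot drive it below reset. This is an idealization of shunting inhibition. After a release at time $r$, its potential is

$$V(t)=\max_{r\le y\le t}\int_y^te^{-\lambda(t-s)}I(s)\,ds .\tag{5}$$

A neuron with nonnegative incoming weights satisfies (5) automatically. Call a neuron **order-preserving** if it is floored, is restricted to nonnegative incoming weights, or has $\rho=0$. The next lemma is a perturbative form of the comparison principle for spike times [11, 12].

**Lemma 3.2 (Comparison).** *Run an order-preserving neuron with current $I$ and threshold $\theta$, and again with $\tilde I$ and $\tilde\theta$. If $\|I-\tilde I\|_{L^1[0,T]}\le\delta$ and $0<\tilde\theta\le\theta-\delta$, then $\tilde t_k\le t_k$ for every spike time $t_k\le T$.*

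*Proof.* Assume the claim for the first $k\ge0$ spikes. Let $t=t_{k+1}$, and suppose the second run has not fired spike $k+1$ before $t$. If (5) holds, the second run was released no later than the first, so $\tilde V(t^-)\ge V(t^-)-\delta$. Otherwise $\rho=0$ and

$$V(t^-)=\int_0^te^{-\lambda(t-s)}I(s)\,ds-\theta\sum_{i\le k}e^{-\lambda(t-t_i)} .$$

Since $\tilde t_i\le t_i$ and $\tilde\theta\le\theta$, the same inequality follows. In both cases $\tilde V(t^-)\ge\tilde\theta$, so the second run fires at $t$. □

We combine this lemma with one random threshold per neuron and example. Smoothing by random perturbation is used for other discontinuous problems in [18]. Noise added at every step is known to give logarithmic bounds for RNNs [19].

**Theorem 3.3 (Polynomial Lipschitz Bound in the Mean).** *Consider a feedforward network of order-preserving neurons with arbitrary leaks, depth $L$, and $W$ weights of absolute value at most $B\ge1$. Let the input have any distribution on lists of at most $N$ spikes. Let the thresholds be independent of the input and of one another, with densities at most $p$ supported in $[1,2]$. For $T\ge1$, put*

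$$A=N(WB)^L,\qquad\Gamma=12pA^2WBT .$$

*Then the spike count $\nu_w(t)$ of any neuron at any time $t\le T$ satisfies*

$$\mathbb E|\nu_w(t)-\nu_{\tilde w}(t)|\le\Gamma^L\|w-\tilde w\|_\infty .$$

*A label given by a fixed function of $Q$ such counts can be learned with accuracy and confidence $1-\varepsilon$ from*

$$O\big(\varepsilon^{-1}W(L\log\Gamma+\log(Q/\varepsilon))\big)$$

*examples, where each example includes its thresholds.*

*Proof.* Each output spike uses at least $\theta$ of the integral of $|I|$. By induction over layers, $A$ bounds every spike count and the $L^1$ norm of every current.

**One neuron.** Fix currents $I,\tilde I$ of norm at most $A$ and at $L^1$ distance $\delta$. Let $\nu(\theta)$ and $\tilde\nu(\theta)$ be the resulting counts at time $t$. If $\delta\le1/2$, Lemma 3.2 places both between $\nu(\theta+\delta)$ and $\nu(\theta-\delta)$. Hence

$$\mathbb E_\theta|\nu-\tilde\nu|\le p\int_1^2\big(\nu(\theta-\delta)-\nu(\theta+\delta)\big)\,d\theta\le p\int_{1-\delta}^{1+\delta}\nu(\theta)\,d\theta\le4pA\delta .\tag{6}$$

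For $\delta>1/2$, the final bound holds because both counts are at most $A$ and $p\ge1$.

**Layers.** A spike train with counting function $\nu(t)$ produces the unit-weight current $\nu(t)-\int_0^te^{-(t-s)}\nu(s)\,ds$. This map has norm at most $2$ on $L^1[0,T]$. Let $e_\ell$ be the supremum of $\mathbb E|\nu_w(t)-\nu_{\tilde w}(t)|$ over $t\le T$ and neurons of depth at most $\ell$, with $e_0=0$. At depth $\ell$,

$$\mathbb E\|I-\tilde I\|_{L^1}\le W\big(A\|w-\tilde w\|_\infty+2BTe_{\ell-1}\big).$$

In a feedforward network, a neuron's threshold is independent of both currents. So (6) gives $e_\ell\le\Gamma\max(\|w-\tilde w\|_\infty,e_{\ell-1})$, which proves the first claim.

Two labels differ with probability at most $Q\Gamma^L\|w-\tilde w\|_\infty$. A weight grid of spacing $\varepsilon/(2Q\Gamma^L)$ and Fact A.4 give the second claim. □

When $N$ and $T$ are $O(S)$ and the other parameters are fixed, this sample complexity is $O(WL\log S)$ for large $S$. It covers the leaky networks with instantaneous reset left open in [1], with weights of either sign.

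The comparison with Theorem 2.2 can be made on a single task. Keep the input distribution, the label and the weight bound $B=O(D)$ of Assumption 2.1. The label depends on $Q+1$ counts, and Theorem 3.3 applies with $L=1$ and $p=100$. For every leak, we obtain:

| Neuron | Sample complexity |
|---|---|
| no refractory period, signed weights | $O(D\log(DS))$ |
| refractory, excitatory weights only | $O(D\log(DS))$ |
| refractory, signed weights, floored at reset | $O(D\log(DS))$ |
| refractory, signed weights | $\Omega(DS)$ |

## Discussion

Fishell and Honnuraiah proposed that sensitivity compounds from token to token in spiking networks. Theorem 2.2 shows that this can happen on typical inputs and that it has a statistical cost. Theorem 3.3 shows that it does not happen on average in the excitatory networks they analyzed, once thresholds vary slightly. In that feedforward setting, linear growth requires a neuron that can reverse the order of its spike times.

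The results also suggest two design rules. Flooring the potential at reset retains both refractoriness and inhibition while giving logarithmic scaling. Limiting spikes controls worst-case sample complexity even in recurrent networks, at a cost of about $W$ examples per spike, up to a logarithm.

**Scope note.** The lower bounds use strong synapses, inputs timed to the refractory period, noiseless dynamics within each example, and real-valued weights. High weight precision is unavoidable, since $D$ weights of $b$ bits give VC dimension at most $Db$. The constants in Theorem 2.2 are large and have not been optimized, and we make no claim about Poisson inputs or natural language. Theorem 2.1(2) excludes $\lambda=1$ and irrational $\lambda$. Theorem 3.3 needs variable thresholds. We do not determine the exact distribution-free rate for leaky order-preserving neurons.

## Conclusion

One refractory neuron with inhibitory synapses can need a number of examples linear in sequence length, as an RNN can. Its VC dimension is $\Theta(DK\log(N/K))$ for every rational leak other than one, and a random teacher on random tokens can require $\Theta(DS)$ examples for every leak. With slightly variable thresholds, removing refractoriness or hyperpolarization reduces the dependence to logarithmic throughout a feedforward network.

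## A Standard Results Used in the Proofs

**Fact A.1 (Tarski–Seidenberg; see [20]).** The truth of a fixed first-order formula over the real field is determined by the signs of a fixed finite family of polynomials in its free variables.

**Fact A.2 (Warren's bound, in the form of [16]).** A family of $s\ge W$ polynomials of degree at most $d\ge1$ in $W$ real variables has at most $(8eds/W)^W$ sign patterns in $\{-,0,+\}^s$.

**Fact A.3 (Cube slicing [21]).** If $\xi$ is uniform on a unit cube and $\|a\|_2=1$, then $\langle a,\xi\rangle$ has density at most $\sqrt2$.

**Fact A.4 (Learning from a cover [22]).** Suppose a class has an $\varepsilon/2$-cover of size $\mathcal N$ in disagreement probability. For any target in the class, minimizing training error over the cover on $O(\varepsilon^{-1}\log(\mathcal N/\varepsilon))$ examples gives error at most $\varepsilon$ with probability at least $1-\varepsilon$. This follows from Chernoff and union bounds, so it holds for any finite label set.

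## B Eliminating Spike Times

**Lemma B.1 (Successive Roots).** *For every $d$ there is a constant $C$ with the following property. For $i\le k$, let $P_i\in\mathbb R[w,z_1,\dots,z_i]$ have total degree at most $d$, and let $\iota_i\le d$. Define $\zeta_i(w)$ as the $\iota_i$-th smallest real root of $P_i(w,\zeta_1,\dots,\zeta_{i-1},\cdot)$. It is undefined if this polynomial is zero or has too few real roots. Let $\mathcal G$ be a family of $s\ge1$ polynomials in $(w,z_1,\dots,z_k)$ of degree at most $m\ge1$. Then there are at most $C^ks$ polynomials in $w$, of degree at most $C^km$, whose signs determine whether all $\zeta_i$ are defined and, if so, the sign of $g(w,\zeta)$ for every $g\in\mathcal G$.*

*Proof.* It suffices to eliminate $z_k$ while multiplying $s$ and $m$ by at most $C$, and then to use induction.

Write $P_k=\sum_{j\le d}c_jz_k^j$. For $1\le\ell\le d$, let $P^{(\ell)}$ be its truncation to degree $\ell$ in $z_k$. For each $g\in\mathcal G$, pseudo-division gives

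$$c_\ell^{2m}g=A_{g,\ell}P^{(\ell)}+g_\ell,\qquad\deg_{z_k}g_\ell<\ell,\qquad\deg g_\ell\le(2d+1)m .$$

At a given point $(w,z_1,\dots,z_{k-1})$, the signs of the $c_j$ determine the true degree $\ell$ of $P_k$. If $\ell\ge1$, then $g$ and $g_\ell$ have the same sign at every real root of $P_k$.

The existence of the $\iota_k$-th root, and the sign of $g_\ell$ there, are first-order statements about the coefficients of two univariate polynomials of degree at most $d$. By Fact A.1, they are decided by $O_d(1)$ polynomials of degree $O_d(1)$ in those coefficients. Substituting the coefficients, and including the $c_j$, gives $O_d(s)$ polynomials of degree $O_d(m)$ in $(w,z_1,\dots,z_{k-1})$. □
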